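# Limits on Estimating Class Counts and the Number of Operating Sensors under Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Budianu, Ben-David and Tong estimate the size and class histogram of a network of $N$ sensors from uniformly sampled packets. They assume that the class dynamics are known and that failures during collection are negligible. This paper determines the cost of dropping either assumption. Only a bound $\rho$ on the per-slot probability of a change is known. Changes are conditionally independent across sensors and unaffected by the sampling, and $m=\rho N^2\to\infty$.

For class changes with $\rho\to0$, every fixed-width 95% confidence interval for the current size of a class has asymptotic half-width at least $1.004\,[m^2/(m/N+\frac1{12}\log m)]^{1/3}$, however long the collection. Given enough packets, an explicit estimator achieves the constant $1.007$. For failures with $m=o(N^{3/2})$, the optimal half-width passes from $\frac m2\log(N/m^2)$ to about $1.69\,m^{1/2}N^{1/4}$ as $m$ crosses $\sqrt N$. Here the matching estimator needs enough packets and a nominal size correct to within a factor $1+o(1)$.

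**Index Terms:** sensor networks, time-varying histograms, minimax lower bounds, confidence intervals, capture-recapture.

## I. INTRODUCTION

### A. The Problem and Operation Setup

A sensor network keeps changing while it is surveyed. Readings cross thresholds, batteries drain, and nodes fail. The operator needs the present state, but every packet describes the past.

In the setup of Budianu, Ben-David and Tong [1], a mobile access point (AP) receives in each slot the ID and class of one sensor, drawn uniformly from the $N$ operating sensors. They estimate $N$ through the Good-Turing formula [2] and extend the method to time-varying class histograms [1, Sec. III-D]. The extension assumes that the law of the class changes is known and that failures can be ignored. For independent Markov sensors and $n=\beta N$ packets, its error is $O_P(\sqrt N)$.

An operator is more likely to know how fast the network can change than the exact law of the changes. We ask how much accuracy any estimator can retain with that weaker knowledge.

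### B. Summary of Results

Let $\rho$ bound the probability that a given sensor changes in one slot, and put

$$\lambda=\rho N,\qquad m=\rho N^2 .$$

In $N$ slots, the expected number of changes is at most $\lambda$ for one sensor and at most $m$ for the network.

We prove lower bounds for all estimators and construct estimators that nearly attain them, constants included. For fixed $\beta$ and $\lambda$, the asymptotic half-widths at the 95% level are as follows.

| Dynamics | Half-width |
|---|---|
| Known Markov class changes, estimator of [1] | $O(\sqrt N)$ |
| Unknown class changes, best estimator | $2.30$ to $2.31$ times $(\lambda N)^{2/3}(\log N)^{-1/3}$ |
| Unknown failures, best estimator given a nominal size | $1.68$ to $1.69$ times $\lambda^{1/2}N^{3/4}$ |

Theorem 1 covers class changes whenever $m\to\infty$ and $\rho\to0$. Theorem 2 covers failures whenever $m\to\infty$ and $m=o(N^{3/2})$. The lower bounds hold for every collection length, and the upper bounds hold under explicit conditions on that length.

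The logarithmic gain in the second row is due to the IDs. Two reports of one sensor reveal whether its class has changed, and each dyadic range of gaps between reports supplies about the same amount of information. Estimators that discard the IDs lose an unbounded factor whenever $\lambda=o(\log m)$ (Proposition 1). This includes networks in which a typical sensor changes class many times between consecutive reports.

### C. Related work and organization

Later work on support size and unseen species, such as [3]–[5], concerns a fixed population. For independent samples from a drifting distribution, cube-root dependence on the drift is known [6], [7]. Those models have no persistent identities, and Theorem 1 improves on their rate by using such identities. Estimating change from units observed twice is classical in survey sampling [8].

The closest precedent for our logarithm is interval censoring, case 2, in which each subject changes state once and is inspected twice. When the inspections can be close together, the pointwise rate for $k$ subjects is $(k\log k)^{-1/3}$ [9]–[11]. The idea of giving large weight to short gaps belongs to that literature. Here sensors may change repeatedly, need not be identically distributed, and have an unknown total number. The target is the realized count at the edge of the observation period. We also locate the transition at which the gain disappears and determine the 95% constant to within 0.3%.

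Open-population capture-recapture goes back to [12], [13]. Our failure estimator is a weighted Schnabel ratio [14] applied in reversed time, a device familiar from [15]. We know of no earlier minimax bounds for either of our two problems. The choice of weights from a hardest pair of hypotheses follows Donoho's treatment of Gaussian models [16].

Section II gives the models, Section III the estimators, and Section IV the bounds. Section V evaluates the constants and Section VI concludes. The main proofs are in the Appendix.

## II. THE MODEL

Time is indexed by *age*. The slot of interest has age $0$, and the $n$ packets have ages $1,\dots,n$. The packet of age $s$ carries the ID $X_s$. Put $\beta=n/N$.

*Class changes.* There are $N$ sensors, all operating. Given the past of the network and its environment, the sensors make their next moves independently, and each changes class with probability at most $\rho$. These probabilities may depend on the sensor, the slot and the past. The IDs are i.i.d. uniform and independent of the whole class process.

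Fix a class. Let $f_i(s)$ indicate that sensor $i$ belongs to it at age $s$, and put

$$F(s)=\sum_i f_i(s),\qquad Y_s=f_{X_s}(s).$$

The AP observes the IDs and their classes, hence the $Y_s$.

*Failures.* Given the past, the operating sensors fail independently, each with probability at most $\rho$ per slot. Failures are permanent, and at least one sensor survives. Given the entire failure process, the $X_s$ are independent, and $X_s$ is uniform over the sensors operating at age $s$. Now $F(s)$ denotes the number of these sensors, and $N$ is a nominal size with $F(0)/N\to1$ in probability.

Processes satisfying these conditions are called *admissible*. In both models the target is $F(0)$ and the bound $\rho$ is known.

Limits are taken as $N\to\infty$, with $\rho$, $n$ and the process allowed to depend on $N$. The constants $z>0$ and $\delta\in(0,1)$ are fixed. Logarithms are natural, and $\Phi$ is the standard normal distribution function.

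## III. ESTIMATION OF CLASS COUNTS AND OF THE NUMBER OF OPERATING SENSORS

### A. Background: the estimators of [1]

Suppose that no sensor fails. Let $S$ count the distinct IDs received and $S_1$ those received exactly once. The estimator of [1] is $\hat N=S/(1-S_1/n)$. If $\beta$ is bounded away from zero, then, as shown in the Appendix,

$$\hat N-N=O_P\big(\sqrt{Ne^{-\beta}}\big).\tag{1}$$

To estimate $F(0)$, the histogram scaling estimator of [1] replaces $S$ by the conditional expectation of the number of observed sensors now in the class. For independent Markov sensors and fixed $\beta$, that number is within $O_P(\sqrt N)$ of both its conditional expectation and $(1-e^{-\beta})F(0)$. The denominator is $1-e^{-\beta}+O_P(N^{-1/2})$, so the error is $O_P(\sqrt N)$. The conditional expectation cannot be computed when the dynamics are unknown.

### B. Estimation of a time-varying class count

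Define

$$\Lambda=\lambda+\frac{\log m}{12},\qquad r_c=\Big(\frac{3z^2m^2}{8\Lambda}\Big)^{1/3},\qquad \gamma=\frac{\log m}{12\Lambda},\tag{2}$$

$$W=\lceil 2r_c/\lambda\rceil,\qquad T_1=\lceil Nm^{-1/3}\rceil,\qquad T_2=\lfloor\min(n,N)/2\rfloor .$$

We use three probability vectors on the ages:

$$a_s=\frac{2(W+1-s)}{W(W+1)}\quad(1\le s\le W),\qquad h_t=\frac1{Jt}\quad(T_1<t\le T_2),\qquad g_t=\frac1{T_2}\quad(T_2<t\le2T_2).$$

Here $J=\sum_{T_1<t\le T_2}1/t$. Write $F[a]=\sum_sa_sF(s)$, and similarly for $h$ and $g$. For weights with disjoint supports, the statistic

$$D(a,h)=N^2\sum_{s,t}a_sh_t\,\mathbf 1\{X_s=X_t\}(Y_s-Y_t)$$

has mean $F[a]-F[h]$ given the class process.

Let $c(i)$ be the value of $Y$ in the latest report of sensor $i$ with age above $2T_2$, or $0$ if there is none. Then

$$G=\sum_ic(i)+N\sum_tg_t\big(Y_t-c(X_t)\big)$$

is unbiased for $F[g]$. With $\bar Y=\sum_sa_sY_s$, set

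$$\hat F_c=(1-\gamma)N\bar Y+\gamma\big[D(a,h)+D(h,g)+G\big]+\frac{r_c}3(1-2\bar Y).\tag{3}$$

The first two terms combine two unbiased estimates of $F[a]$. The last term centers the range of possible drifts between $F[a]$ and $F(0)$.

Since $N$ is unknown, we make two substitutions. The explicit factors $N$ and $N^2$ in $D$, $G$ and (3) are replaced by $\hat N$ and $\hat N^2$. The tuning quantities $r_c,\gamma,W,T_1,T_2$ are computed from

$$\tilde N=\exp\big(n^{-1/4}\lfloor n^{1/4}\log\hat N+U\rfloor\big),\tag{4}$$

where $U$ is uniform on $[0,1]$ and independent of the data. Here and below, an undefined estimate is set to zero.

### C. Estimation of a time-varying number of operating sensors

Put $Q_k(w)=\int_0^w(w-u)^k(e^u-1)\,du$. Let $w>0$ solve $m^2Q_2(w)=4z^2N$, and define $r_f$ from it. Explicitly,

$$e^w-1-w-\frac{w^2}2-\frac{w^3}6=\frac{2z^2N}{m^2},\qquad r_f=\frac{mw}2.\tag{5}$$

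Read the packets from newest to oldest. Let $C_t$ be the number of distinct IDs among $X_1,\dots,X_t$, and let $R_t$ indicate that $X_t\in\{X_1,\dots,X_{t-1}\}$. Every sensor heard at an age below $t$ was operating at age $t$. Thus, given the failure process and the newer packets,

$$R_t\ \text{is Bernoulli with mean}\ q_t=C_{t-1}/F(t).\tag{6}$$

Take $\ell=(1+\delta)w$, $k_t=(\ell-t/N)e^{t/N}$ and $\bar u=\ell-Q_2(\ell)/Q_1(\ell)$. The estimator is

$$\hat F_f=\frac{\sum_{t\le\ell N}k_tC_{t-1}}{\sum_{t\le\ell N}k_tR_t}-\frac{m\bar u}2.\tag{7}$$

## IV. A PERFORMANCE ANALYSIS BASED ON TWO-POINT TESTS

### A. The martingale framework

Let $(\xi_k)$ be a square-integrable martingale difference array. Write $\mathbb E_{k-1}$ for conditional expectation given the past, and put $V=\sum_k\mathbb E_{k-1}\xi_k^2$. The Lindeberg condition is

$$\sum_k\mathbb E_{k-1}\big[\xi_k^2\mathbf 1\{|\xi_k|>\epsilon\}\big]\to0\quad\text{in probability, for every }\epsilon>0 .$$

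If it holds and $V$ tends in probability to a constant $v$, then $\sum\xi_k$ is asymptotically normal with mean $0$ and variance $v$. Moreover, $\sum\xi_k^2\to v$ and $\max|\xi_k|\to0$ in probability [17, Theorem 2.23 and Corollary 3.1]. This gives a standard form of Le Cam's two-point bound.

**Lemma 1:** Suppose that two laws have densities $L_j=\prod_k(1+\alpha_j\xi_k)$, $j=0,1$, with respect to the law of the array, where $\alpha_0,\alpha_1$ are constants. If the Lindeberg condition holds and $V\le v+o_P(1)$, then the two error probabilities of any test sum to at least

$$2\Phi\big(-|\alpha_1-\alpha_0|\sqrt v/2\big)-o(1).$$

*Proof:* The sum is at least $\mathbb E\min(L_0,L_1)$. Append $N$ increments $\pm\sqrt{(v-V)_+/N}$ with independent fair signs. By conditional Jensen's inequality, this does not increase the expected minimum. The conditional variances now sum to $v+o_P(1)$. Expanding the logarithms shows that the two products converge jointly in law to $\exp(\alpha_j\sqrt vZ-\alpha_j^2v/2)$, with $Z$ standard normal. The expected minimum of these limits is the stated quantity, and Fatou's lemma applies. □

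### B. Bounds for class counts

**Theorem 1:** In the class model, suppose that $m\to\infty$ and $\rho\to0$.

(a) There are two admissible processes $\mathbb P_+$ and $\mathbb P_-$, each consisting of i.i.d. two-state Markov chains, such that for every $n$ and every estimator $\hat F$, even one that knows $N$,

$$\liminf\ \max_\pm\ \mathbb P_\pm\{|\hat F-F(0)|>(1-\delta)r_c\}\ge\Phi(-z).$$

(b) Suppose also that $\liminf\beta>0$ and $Ne^{-\beta}=o(r_c^2)$. For every sequence of admissible processes, the estimator $\hat F_c$, which does not use $N$, satisfies

$$\limsup\ \mathbb P\{|\hat F_c-F(0)|>r_c\}\le\Phi(-z)+\Phi(-2z).$$

*Proof:* see the Appendix. □

The last condition in (b) says that the static error (1) is negligible. It holds, for instance, when $\beta$ and $\lambda$ are fixed.

**Proposition 1:** Suppose that $m\to\infty$ and $\rho\to0$. If $\hat F$ uses the reported classes but not the IDs, then, even when $N$ is known,

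$$\liminf\ \sup_{\mathbb P\text{ admissible}}\mathbb P\{|\hat F-F(0)|>(1-\delta)(\Lambda/\lambda)^{1/3}r_c\}\ge\Phi(-z).$$

*Proof:* see the Appendix. □

### C. Bounds for the number of operating sensors

**Theorem 2:** In the failure model, suppose that $m\to\infty$ and $m=o(N^{3/2})$.

(a) There are two admissible processes $\mathbb P_0$ and $\mathbb P_1$, both starting from the same $N$ known sensors, such that for every $n$ and every estimator,

$$\liminf\ \max_{j=0,1}\ \mathbb P_j\{|\hat F-F(0)|>(1-\delta)r_f\}\ge\Phi(-z).$$

(b) Suppose also that $n\ge(1+\delta)wN$. For every sequence of admissible processes, the estimator $\hat F_f$, which uses the nominal size $N$, satisfies

$$\limsup\ \mathbb P\{|\hat F_f-F(0)|>(1+2\delta)r_f\}\le\Phi(-z)+\Phi(-3z).$$

*Proof:* see the Appendix. □

Equation (5) has the two limiting forms

$$r_f\sim\frac m2\log\frac N{m^2}\quad(m\ll\sqrt N),\qquad r_f\sim(3z^2m^2N)^{1/4}\quad(m\gg\sqrt N).$$

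## V. NUMERICAL RESULTS

Fix a miss probability $\varepsilon<1/2$. Part (a) of each theorem excludes the half-width associated with any $z$ for which $\Phi(-z)>\varepsilon$. Part (b) achieves it, up to an arbitrarily small relative excess, once the right-hand side is at most $\varepsilon$.

For $\varepsilon=0.05$, the lower bounds apply with $z=1.6448$. The upper bounds apply with $z=1.65$ for classes and $z=1.645$ for failures. The optimal asymptotic half-widths therefore lie in the following ranges.

| Level | Class count, in units of $(m^2/\Lambda)^{1/3}$ | Operating sensors, $m\gg\sqrt N$, in units of $m^{1/2}N^{1/4}$ |
|---|---|---|
| 95% | $[1.004,\ 1.007]$ | $[1.687,\ 1.688]$ |
| 99% | $[1.266,\ 1.267]$ | $[2.007,\ 2.008]$ |

These are evaluations of limits. Some error terms in Theorem 1 decay only as powers of $1/\log m$, so we do not claim this precision at moderate network sizes.

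## VI. CONCLUSIONS

Neither known class dynamics nor negligible failures can be removed from the assumptions of [1] while keeping an error of order $\sqrt N$. At fixed $\beta$ and $\lambda$, the best possible orders become $N^{2/3}(\log N)^{-1/3}$ and $N^{3/4}$, respectively, and a longer collection does not reduce them.

We have treated the two kinds of change separately and taken $\rho$ as known. The hardest pair in Theorem 1 uses transitions in both directions, so its constant is not claimed for classes that can only decrease.

## APPENDIX

### Proof of (1)

With $S_0=N-S$, we have $\hat N-N=(S_1/\beta-S_0)/(1-S_1/n)$. The numerator has mean $(1-1/N)^{n-1}=O(e^{-\beta})$. The indicators of being unseen are negatively correlated, so $\operatorname{Var}S_0\le Ne^{-\beta}$.

Resampling one packet changes $S_1$ by at most $2$. A change requires that the old or new ID occur at most once elsewhere, which has probability $O((1+\beta)e^{-\beta})$. The Efron–Stein inequality gives $\operatorname{Var}(S_1/\beta)=O(Ne^{-\beta})$. Finally, the denominator is $1-e^{-\beta}+o_P(1)$. □

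### Proof of Theorem 1(a)

Write $r=r_c$. The assumptions and (2) imply that $\Lambda,r,W\to\infty$, and that

$$\lambda W\sim2r,\qquad \rho^2W^3\sim\frac{3z^2\lambda}\Lambda,\qquad \rho W\to0,\qquad \frac NW\asymp(m\Lambda)^{1/3},\qquad\min(m,N)=o(r^2).\tag{8}$$

*Construction.* Call the classes $\pm1$, and let $F$ count class $+1$. Until age $W$, each sensor follows the stationary symmetric chain with flip probability $\rho$. In the last $W$ transitions under $\mathbb P_\theta$, $\theta=\pm1$, a sensor in class $-\theta$ flips with probability $\rho$ and a sensor in class $\theta$ stays. Under a reference law $\mathbb P_0$, both classes flip with probability $\rho/2$ in those transitions. In all three cases, a state $x$ is followed by a state of mean $(1-\rho)x+\rho\theta$.

Give the AP an infinite past of packets, which can only help it. Let $W+\tau(i)$ be the age of the latest report of sensor $i$ older than $W$. The $\tau(i)$ are distinct positive integers, each of mean $N$.

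*Reduction to a test.* Let $T$ count the sensors whose report at age $W+\tau(i)$ is $+1$. Given the IDs, $F(0)-T$ is a sum of independent terms in $\{-1,0,1\}$. Each has mean $\theta(1-(1-\rho)^W)/2$ and is nonzero with probability at most $\rho(W+\tau(i))$. Its variance is therefore at most $\min(N,\lambda W+m)=o(r^2)$, and

$$F(0)-T=\theta r+o_P(r).$$

Apart from an event of vanishing probability, the sign of $\hat F-T$ recovers $\theta$ whenever $|\hat F-F(0)|\le(1-\delta)r$. It suffices to verify Lemma 1 with $\alpha_j=\pm1$ and $v=z^2$.

*The likelihood ratio.* Reveal all IDs and all reports of age at least $W$. Then reveal the remaining reports chronologically. Let $x$ be the report of age $s<W$, and let $x'$, of age $t>s$, be the preceding report of the same sensor. The conditional mean of $x$ is $\kappa_sx'+\theta b_s$, where

$$b_s=1-(1-\rho)^{\min(t,W)-s}\le\rho(W-s),\qquad\kappa_s=(1-b_s)(1-2\rho)^{(t-W)_+}.$$

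Thus the data have density $\prod_s(1+\theta\xi_s)$ with respect to $\mathbb P_0$, where

$$\xi_s=\frac{b_sx}{1+\kappa_sxx'}.$$

Under $\mathbb P_0$ these are martingale differences, with conditional variances

$$v_s=\frac{b_s^2}{1-\kappa_s^2}\le b_s\le\rho W.$$

Put $\omega=\sqrt\Lambda$, and call the gap *short* if $t\le(1+\omega)W$. This has probability at most $(1+\omega)W/N$. The expected total of $v_s$ over short gaps is therefore at most

$$(1+\omega)\rho W^3/N=O(\omega/\Lambda)\to0.$$

For any other gap, $t-W=\tau(X_s)>\omega W$ and $\kappa_s\le e^{-2\rho\tau(X_s)}$. The inequality $1/(1-e^{-y})\le1+1/y$ gives

$$|\xi_s|\le\rho W+\frac1{2\omega}\to0,\qquad v_s\le v_s':=\rho^2(W-s)^2\Big(1+\frac{\mathbf 1\{\tau(X_s)>\omega W\}}{4\rho\,\tau(X_s)}\Big).$$

The first bound and the estimate for short gaps prove the Lindeberg condition.

Given the IDs older than $W$, the $v_s'$ are independent and uniformly $o(1)$. Since the $\tau(i)$ are distinct,

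$$\sum_{i:\,\tau(i)>W}\frac1{\tau(i)}\le\log(1+N/W).$$

By (8), the conditional mean of $\sum v_s'$ is at most

$$\frac{\rho^2W^3}3\Big(1+\frac{\log(1+N/W)}{4\lambda}\Big)\sim\frac{z^2}\Lambda\Big(\lambda+\frac{\log m}{12}+O(\log\Lambda)\Big)\to z^2 .$$

Its conditional variance is $o(1)$, because the terms are nonnegative and uniformly small. Hence $\sum v_s\le z^2+o_P(1)$. □

### Proof of Theorem 1(b)

Write $r=r_c$, and first use the true $N$ throughout (3). Eventually $W<T_1<T_2$. Also,

$$T_2\asymp N,\qquad J\sim\tfrac13\log m,\qquad\sum_tth_t^2=\frac1J,\qquad N\|h\|_2^2=O\Big(\frac{m^{1/3}}{J^2}\Big).$$

Let $V_t$ count the sensors that change class between ages $t$ and $0$. The total number of changes in this period is a compensator of at most $\lambda t$ plus a martingale of variance at most $\lambda t$. Hence

$$\mathbb EV_t\le\lambda t,\qquad\mathbb E(V_t-\lambda t)_+\le\sqrt{\lambda t}.\tag{9}$$

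Let $\mathcal G$ be generated by the class process and the IDs older than $W$. Define

$$d_s(i)=N\sum_th_t\mathbf 1\{X_t=i\}\big(f_i(s)-f_i(t)\big),\qquad Z_s=Na_s\big[(1-\gamma)Y_s+\gamma d_s(X_s)\big].$$

Then $\sum_sZ_s=(1-\gamma)N\bar Y+\gamma D(a,h)$, and the $Z_s$ are independent given $\mathcal G$. Put $Z=\sum_s(Z_s-\mathbb E[Z_s|\mathcal G])$.

*Step 1: the older packets contribute negligible error.* We have

$$\mathbb E[D(a,h)|\mathcal G]=N\sum_th_t\Big(\sum_sa_sf_{X_t}(s)-Y_t\Big).$$

Given the class process, this is a sum of independent terms with total mean $F[a]-F[h]$. Its mean square error is at most $N^2\sum_th_t^2\rho t=m/J$.

Given the class process, the Hoeffding decomposition splits $D(h,g)$ into its mean, a degenerate part and two linear parts. Bounding their variances by second moments gives

$$\operatorname{Var}\big(D(h,g)\mid\text{classes}\big)\le V_{2T_2}\big(N^2\|h\|_2^2\|g\|_2^2+N\|h\|_2^2+N\|g\|_2^2\big).$$

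By (9), the expectation of this bound is $O(m^{4/3}/J^2+m)$.

For $T_2<t\le2T_2$, we have $\mathbb P\{Y_t\ne c(X_t)\}\le\rho(T_2+N)+O(e^{-\beta})$. Conditioning on the classes and on the packets older than $2T_2$ gives

$$\mathbb E(G-F[g])^2=O(m+Ne^{-\beta}).$$

All three errors are multiplied by $\gamma$ in (3). Now $Ne^{-\beta}=o(r^2)$, and

$$r^2/\gamma^2\ge r^2/\gamma^{2/3}\asymp m^{4/3}(\log m)^{-2/3}.$$

So each error contributes $o_P(r)$. With $p=F(0)/N$, we also have $\bar Y=p+o_P(1)$, since $\|a\|_2\to0$ and $V_W=o_P(N)$. Therefore

$$\hat F_c-F(0)=Z+b+o_P(r),\qquad b=F[a]-F(0)+\frac r3(1-2p),\tag{10}$$

where $b$ is $\mathcal G$-measurable.

*Step 2: the drift.* Write

$$F(0)-F[a]=\sum_{j=1}^W\Big(\sum_{s\ge j}a_s\Big)\big(F(j-1)-F(j)\big).$$

The coefficients lie in $[0,1]$ and sum to $(W+2)/3$. Given the past, the $j$th increment has variance at most $\lambda$ and mean in $[-\rho F(j),\rho(N-F(j))]$.

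The martingale part is thus $O_P(\sqrt r)$. Uniformly in $j\le W$, we have $F(j)/N=p+o_P(1)$. Hence $F(0)-F[a]$ is within $o_P(r)$ of the interval $\frac{2r}3[-p,1-p]$, and

$$|b|\le r/3+o_P(r).\tag{11}$$

*Step 3: the variance.* Let $e_t$ indicate that sensor $X_t$ changes class between ages $t$ and $0$. For every $s\le W$,

$$|d_s(i)|\le d(i):=N\sum_th_te_t\mathbf 1\{X_t=i\}.$$

Write $\langle\cdot\rangle$ for the average over sensors. Since $\mathbb Ee_t\le\min(1,\rho t)\le\sqrt{\rho t}$, we have $\mathbb E\langle d\rangle\le2\sqrt\lambda/J$. Next,

$$\langle d^2\rangle=N\sum_th_t^2e_t+N\sum_{t\ne t'}h_th_{t'}e_te_{t'}\mathbf 1\{X_t=X_{t'}\}.$$

The second term has expectation at most $\rho\sum_{t\ne t'}h_th_{t'}\min(t,t')\le2\lambda/J^2$.

Given the class process, the first term is a sum of independent nonnegative variables, each $O(\lambda m^{-1/3}/J^2)=o(\lambda/J)$. Its conditional mean is $\sum_th_t^2V_t$. By (9) and $\lambda T_1\to\infty$, this mean is at most $(1+o_P(1))\lambda/J$. Chebyshev's inequality now gives

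$$\langle d^2\rangle\le(1+o_P(1))\lambda/J.$$

The same bounds give $\mathbb E\langle d^2\rangle=O(\lambda/J)$.

Centering $Y_s$ at $1/2$, we obtain, uniformly in $s$,

$$\frac{\operatorname{Var}(Z_s|\mathcal G)}{N^2a_s^2}\le\frac{(1-\gamma)^2}4+\gamma(1-\gamma)\langle d\rangle+\gamma^2\langle d^2\rangle\le(1+o_P(1))\frac\lambda{4\Lambda}.$$

Indeed, the first term is $\lambda^2/(4\Lambda^2)$. The last is at most $(1+o_P(1))\lambda\log m/(48\Lambda^2)$, and the middle one is $O_P(\lambda^{3/2}/\Lambda^2)=o_P(\lambda/\Lambda)$. Since $\sum a_s^2\sim4/(3W)$,

$$\sigma^2:=\operatorname{Var}(Z|\mathcal G)\le(1+o_P(1))\frac{N^2\lambda}{3W\Lambda}=(1+o_P(1))\Big(\frac{2r}{3z}\Big)^2.\tag{12}$$

*Step 4: normal approximation.* Given the class process, $d(i)$ is a sum of independent nonnegative terms with total mean at most $1$. Each term is at most $\mu=N\max_th_t=O(m^{1/3}/J)$. Expanding the cube gives $\mathbb Ed(i)^3\le(\mu+4)\mathbb Ed(i)^2$. Consequently,

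$$\frac1{r^3}\sum_s\mathbb E|Z_s|^3=O\Big(\frac N{rW}\cdot\frac{\lambda+m^{1/3}}\Lambda\Big)=O(\rho^{1/3}+\Lambda^{-1/3})\to0.$$

Apply Lindeberg's replacement argument conditionally on $\mathcal G$. For test functions with bounded third derivative, it replaces $Z/r$ by a centered normal variable of variance $\sigma^2/r^2$, with error $o_P(1)$.

For $|b|<r$, the corresponding normal miss probability is

$$\Phi\Big(-\frac{r-|b|}\sigma\Big)+\Phi\Big(-\frac{r+|b|}\sigma\Big),$$

which increases with $|b|$ and with $\sigma$. Approximating the indicator of a miss from above by smooth functions, and using (10)–(12), proves the bound $\Phi(-z)+\Phi(-2z)$.

*Step 5: unknown $N$.* By (1), $\log\hat N-\log N=O_P(n^{-1/2})$. With probability tending to one, (4) therefore equals the value $N'$ obtained by putting $N$ in place of $\hat N$. This value is independent of the data, and $N'/N\to1$ uniformly in $U$. Steps 1–4 use $r,\gamma,1-\gamma,W,T_1,T_2$ only up to factors $1+o(1)$, so they apply to the tuning based on $N'$.

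Finally, $\mathbb E|D(a,h)|$ and $\mathbb E|D(h,g)|$ are at most $N$, and the terms of (3) that are linear in $N$ are bounded by $N$. Substituting $\hat N$ in the explicit factors thus changes (3) by $O_P(\sqrt{Ne^{-\beta}})=o_P(r)$. □

### Proof of Proposition 1

Put $r=(\Lambda/\lambda)^{1/3}r_c$ and $W=\lceil2r/\lambda\rceil$, so that $\rho^2W^3\to3z^2$. Start $\lfloor N/2\rfloor$ sensors in each of the classes $\pm1$. Any remaining sensor stays in class $-1$ forever. Nothing changes before age $W$, and the last $W$ transitions follow $\mathbb P_\theta$ of Theorem 1(a).

With $p_0=\lfloor N/2\rfloor/N$, we have $F(s)=Np_0+\theta\Delta_s$, where the law of $\Delta$ does not depend on $\theta$. By Doob's inequality, $\Delta_s=\lambda(W-s)/2+o_P(r)$ uniformly in $s\le W$. Also $\Delta_s=0$ for $s\ge W$.

Reveal $\Delta$, and use a reference law under which the $Y_s$ are i.i.d. Bernoulli$(p_0)$, independent of $\Delta$. The two densities are $\prod(1\pm\xi_s)$, where

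$$\xi_s=\frac{\Delta_s(Y_s-p_0)}{Np_0(1-p_0)}.$$

These increments are $O(\Delta_0/N)=o_P(1)$, and their conditional variances sum to $z^2+o_P(1)$. Apply Lemma 1 to the test given by the sign of $\hat F-Np_0$. □

### Proof of Theorem 2(a)

Write $r=r_f$ and $u=t/N$. By passing to subsequences, assume that $w$ converges in $[0,\infty]$. If $w$ is bounded, then $Q_1(w)\asymp w^3$ and $Q_2(w)\asymp w^4\asymp N/m^2$. Otherwise $Q_1(w)\asymp Q_2(w)\asymp e^w\asymp N/m^2$. In either case $w=O(\log N)$, and

$$w\sqrt N\to\infty,\qquad m\min(1,w)\to\infty,\qquad Ne^{-w}\to\infty,\qquad\frac{m(e^w-1)}N\to0.\tag{13}$$

*Construction.* Let $W=\lfloor wN\rfloor$. Under $\mathbb P_0$, no sensor fails. Under $\mathbb P_1$, one uniformly chosen sensor is spared, and every other operating sensor fails with probability $\rho$ in each of the last $W$ transitions.

Then $F(0)=N$ under $\mathbb P_0$, while $F(0)=N-2r+o_P(r)$ under $\mathbb P_1$. Comparing $\hat F$ with $N-r$ gives a test. It suffices to verify Lemma 1 with $\alpha_0=0$, $\alpha_1=1$ and $v=4z^2$. We may assume $n\ge W$. Packets older than $W$ carry no information about the hypothesis.

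*The likelihood ratio.* In the rest of this proof, $F(\cdot)$ denotes a size trajectory drawn from $\mathbb P_1$, and $\Delta_t=N-F(t)$. Reveal the true trajectory to the tester under $\mathbb P_1$. Under $\mathbb P_0$, reveal an independent trajectory with the same law.

Read the packets from newest to oldest. Under $\mathbb P_1$, each ID already read has conditional probability $1/F(t)$, and the other IDs are equally likely by symmetry. The likelihood ratio is therefore $\prod_t(1+\xi_t)$, where

$$\xi_t=\frac{\Delta_t}{F(t)}\Big(R_t-(1-R_t)\frac{C_{t-1}}{N-C_{t-1}}\Big).$$

Set $\xi_t=0$ if $\Delta_t=0$, or if $C_{t-1}>F(t)$, in which case an earlier factor already vanishes. Under $\mathbb P_0$, these are martingale differences with

$$|\xi_t|\le\frac{\Delta_tN}{F(t)(N-C_{t-1})},\qquad v_t:=\mathbb E_{t-1}\xi_t^2\le\frac{\Delta_t^2}{F(t)^2}\cdot\frac{C_{t-1}}{N-C_{t-1}}.\tag{14}$$

*The Lindeberg condition.* The ratio $(N-C_t)/\mathbb E(N-C_t)$ is a martingale under $\mathbb P_0$. By negative correlation and (13), its variance at $W$ is at most $1/\mathbb E(N-C_W)\to0$. Doob's inequality gives

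$$N-C_t=Ne^{-u}(1+o_P(1))\quad\text{uniformly in }t\le W.\tag{15}$$

Also $F(t)=N(1+o_P(1))$ uniformly. Since $\Delta_te^u\le\sum_{j\le W}(F(j)-F(j-1))e^{j/N}$,

$$\mathbb E\max_{t\le W}\Delta_te^u=O\big(m(e^w-1)\big)=o(N).$$

The predictable bound on $|\xi_t|$ in (14) is thus uniformly $o_P(1)$, which proves the Lindeberg condition.

*The variance.* Uniformly in $t\le W$,

$$\frac{C_{t-1}}{N-C_{t-1}}\le e^u-1+o_P(1)\min(1,w)e^u.\tag{16}$$

If $w\to0$, this follows from $C_{t-1}\le t$. Otherwise it follows from (15).

The mean and variance of $\Delta_t$ are both at most $m(w-u)$. The triangle inequality in weighted $\ell^2$ gives

$$\Big(\frac1{N^2}\sum_t\Delta_t^2(e^u-1)\Big)^{1/2}\le(1+o(1))\sqrt{\frac{m^2Q_2(w)}N}+O_P\Big(\sqrt{\frac{mQ_1(w)}N}\Big)=2z+o_P(1).$$

The last equality uses $m\min(1,w)\to\infty$. The remainder in (16) contributes $o_P(1)$, because $\min(1,w)\int_0^w(w-u)^ke^u\,du=O(Q_k(w))$ for $k=1,2$. Hence $\sum v_t\le4z^2+o_P(1)$. □

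### Proof of Theorem 2(b)

Keep $r=r_f$, $u=t/N$ and the subsequence reduction above. Now put $W=\lfloor\ell N\rfloor$ and $Q_k=Q_k(\ell)$.

Since $\mathbb E[1-F(0)/F(W)]\le\rho W\to0$, we have $F(W)/N\to1$ in probability. In each of the last $W$ transitions, the number of failures has conditional mean and variance at most $\rho F(W)$. By Doob's inequality, outside an event of vanishing probability,

$$F(t)=N(1+o(1)),\qquad0\le F(t)-F(0)\le mu+o(r)\qquad(t\le W),\tag{17}$$

with uniform error terms. Condition on any failure process satisfying (17).

By (6), $M=\sum_tk_tF(t)(R_t-q_t)$ is a sum of martingale differences, and

$$\hat F_f-F(0)=\frac{\sum_tk_tR_t(F(t)-F(0))}{\sum_tk_tR_t}-\frac{m\bar u}2-\frac M{\sum_tk_tR_t}.\tag{18}$$

*Case 1: $w$ is bounded.* Put $\pi_t=1-\prod_{s\le t}(1-1/F(s))$. Then $F(0)\pi_t\le\mathbb EC_t\le F(t)\pi_t$, and negative correlation gives $\operatorname{Var}C_t\le W$. It follows that $\mathbb E|q_t-(1-e^{-u})|=o(\ell)$ uniformly in $t\le W$.

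We have $k_t=O(\ell)$, $Q_1\asymp\ell^3$, $Q_2\asymp\ell^4$ and $\ell\sqrt N\to\infty$. Hence, for any uniformly bounded nonrandom $\phi_t$,

$$\sum_tk_t^2q_t(1-q_t)=(1+o_P(1))NQ_2,\qquad\sum_tk_t\phi_tR_t=\sum_t\phi_t(\ell-u)(e^u-1)+o_P(NQ_1).$$

Apply the second relation with $\phi_t=1$ and with $\phi_t=(F(t)-F(0))/r$. The density $(\ell-u)(e^u-1)/Q_1$ on $[0,\ell]$ has mean $\bar u$. By (17), the first two terms of (18) therefore equal $b+o_P(r)$, where $b$ is nonrandom and $|b|\le m\bar u/2$.

Since $\max k_t=o(\sqrt{NQ_2})$, the martingale central limit theorem applies to $M$. The last term of (18) is asymptotically normal with mean zero and standard deviation $\sigma=\sqrt{NQ_2}/Q_1$. Furthermore,

$$\frac{m(\ell-\bar u)}{2\sigma}=\frac m2\sqrt{\frac{Q_2}N}\ge z.$$

The function $(e^u-1)/u$ is increasing, so $\bar u\ge\ell/2$ and $\ell+\bar u\ge3(\ell-\bar u)$. The normal miss probability at radius $m\ell/2=(1+\delta)r$ is thus at most $\Phi(-z)+\Phi(-3z)$. The remaining margin $\delta r$ absorbs the $o_P(r)$ terms.

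*Case 2: $w\to\infty$.* Here $\bar u\sim\ell$ and $\sum k_t\sim Ne^\ell$. By (17), the first two terms of (18) sum to at most $m\ell/2+o(r)$ in absolute value.

A sensor operating at age $t$ and absent from $X_1,\dots,X_{t-1}$ either fails before age $0$ or survives without being drawn. Therefore

$$\mathbb E(1-q_t)\le e^{-u+o(w)}+O(r/N).$$

This gives $\sum k_tR_t=(1+o_P(1))Ne^\ell$ and

$$\mathbb EM^2=O\big(N^3e^{\ell+o(w)}+N^2e^{2\ell}r\big).$$

Since $\ell=(1+\delta)w$ and $Ne^{-w}=O(m^2)$, the square of the last term of (18) is $O_P(m^2+r)=o_P(r^2)$. The miss probability at radius $(1+2\delta)r$ tends to zero. □
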